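# The Speed Limit of Discerning Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Discerning temporal difference learning (DTD) multiplies both the eligibility trace and the TD error by an emphasis function, and has been observed to learn faster than TD($\lambda$). We determine how large this gain can be for the expected tabular update, with a fixed $\lambda\in(0,1)$ and a fixed emphasis bounded by one. If the ratio of the largest to the smallest emphasis is at most $1/\lambda$, the relaxation time (the inverse spectral gap) is at least of the order of the horizon $H=1/(1-\gamma)$ on every chain. Any larger ratio permits an exponential gain. Every finite ergodic chain can be extended by $O(\log H)$ states, of arbitrarily small stationary mass, so that a suitable emphasis has relaxation time $O(\log H)$. A matching lower bound holds for all chains and all emphasis functions. On $n$ states the lower bound has order $H^{1/n}$, and a fixed chain attains it when $\lambda>2\sqrt2-2$. The constructions are tuned to the model and the discount factor, and they necessarily incur a large transient.

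## Introduction

TD($\lambda$) (Sutton 1988) is slow when the horizon is long. An error shared by all states barely changes the TD error, so for a fixed $\lambda<1$ it decays at a rate of order $1-\gamma$. Reweighting the states in the eligibility trace does not change this.

Ma (2023) proposed DTD($\lambda$), which also reweights the TD error. In that paper's experiments, DTD learns faster under visitation imbalance, and removing the emphasis from the TD error degrades it. The analysis there concerns convergence and gives no rate. It leaves open whether the second factor can gain more than a constant. One might expect not, since a bounded emphasis leaves the memory of the trace bounded.

In this paper, we show that the gain can be exponential, and we identify its limit. DTD rests on an identity that assigns weights, summing to one, to the multi-step returns. While these weights are nonnegative, the relaxation time of the expected tabular update is $\Omega(H)$. Once they may be slightly negative, its optimum over all chains is $\Theta(\log H)$. This order is attained on a small extension of any given finite ergodic chain, where rarely visited states supply the memory that momentum methods store explicitly. We also find the optimal exponent for a fixed number of states, for $\lambda$ above about $0.83$. Both ingredients of Ma's experiments turn out to be necessary: the order $H$ cannot be improved without emphasis on the TD error, or without visitation imbalance.

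## Preliminaries

### Notation

Let $\mathbf 1$ be the all-one vector and $\mathbf 1_s$ the indicator vector of state $s$. Deleting row and column $o$ from a matrix $Z$ gives $Z_{-o}$. We write $\operatorname{gap}(Z)$ for the smallest real part of an eigenvalue of $Z$.

A *Z-matrix* is a real matrix with nonpositive off-diagonal entries. By Perron–Frobenius theory (Berman and Plemmons 1994), its gap is itself an eigenvalue and is at most every diagonal entry. Moreover, for every positive vector $v$,

$$
\min_s\frac{(Zv)_s}{v_s}\le\operatorname{gap}(Z)\le\max_s\frac{(Zv)_s}{v_s}. \tag{1}
$$

### Problem Setting

A policy in a finite MDP induces a chain on $n$ states with transition matrix $P$, stationary distribution $d$ and value function $v_\pi$. For $\gamma,\lambda\in(0,1)$, put

$$
\beta=\gamma\lambda,\qquad H=\frac1{1-\gamma},\qquad T=\frac{1-\beta}{1-\gamma}\in[(1-\lambda)H,\,H].
$$

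Given a positive emphasis function $f$, tabular DTD($\lambda$) is

$$
e_t=\beta e_{t-1}+f(S_t)\mathbf 1_{S_t},\qquad \theta_{t+1}=\theta_t+\alpha_t f(S_t)\,\delta_t\,e_t, \tag{2}
$$

where $e_{-1}=0$ and $\delta_t=R_{t+1}+\gamma\theta_t(S_{t+1})-\theta_t(S_t)$. Let $D=\operatorname{diag}(d)$ and $F=\operatorname{diag}(f)$. The expected update in steady state is (Ma 2023, Lemma 1)

$$
\theta_{t+1}-v_\pi=(I-\alpha_tK)(\theta_t-v_\pi),\qquad K=FD(I-\beta P)^{-1}F(I-\gamma P). \tag{3}
$$

The *relaxation time* is $\tau(P,f)=1/\operatorname{gap}(K)$, or infinity if the gap is not positive. The *spread* of $f$ is $\max f/\min f$.

Multiplying $f$ by $c$ multiplies $K$ by $c^2$, which only changes the learning rate. We therefore compare emphasis functions under the normalization $f\le1$, as recommended in Ma's Remark 1. We hold $\lambda$ fixed as $\gamma\to1$, so any gain comes from the emphasis rather than from a longer trace.

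## Acceleration by Emphasis

Two states suffice to show the mechanism. Take

$$
P=\begin{pmatrix}7/9&2/9\\1&0\end{pmatrix},\qquad\lambda=0.9,\qquad f=(u,1).
$$

At $\gamma=1$, direct calculation gives $\operatorname{tr}K=\frac{50}{33}(u-\frac12)(u-\frac35)$, which changes sign at $u=\frac35$. Also $\det K=\Theta(1-\gamma)$. For $\gamma$ near one, we can thus choose $u$ near $\frac35$ with $\operatorname{tr}K=2\sqrt{\det K}$. Both eigenvalues then equal $\sqrt{\det K}$, so $\tau=\Theta(\sqrt H)$. The determinant remains small, but two eigenvalues now share its small factor.

To share it among many eigenvalues, we describe a chain by its *flows*. Let $C$ be a nonnegative irreducible matrix whose $s$-th row and $s$-th column have the same sum $w_s$, called the *weight* of $s$. Put $W=\sum_sw_s$. Then $P_{st}=C_{st}/w_s$ has stationary distribution $w/W$. Write $y_s=1/f(s)$ and define

$$
M_{st}(x)=(w_s-xy_s^2)\,\mathbb 1_{\{s=t\}}-C_{st}\Big(\gamma-\frac{\beta x\,y_sy_t}{w_t}\Big). \tag{4}
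$$

**Lemma 1.** *Let $Y=F^{-1}$ and $\Omega=\operatorname{diag}(w)$. Then*

$$
M(x)=Y(I-\beta C\Omega^{-1})Y\,(WK-xI).
$$

*In particular, $\mu$ is an eigenvalue of $K$ exactly when $\det M(W\mu)=0$. This also holds at $\gamma=1$.*

*Proof.* The left factor is the invertible matrix $Y\Omega(I-\beta P)\Omega^{-1}Y$. Its product with $WK$ is $\Omega-\gamma C$. Comparing entries gives (4). ∎

To *eliminate* a state is to take the Schur complement with respect to its current diagonal entry, called its *pivot*. As a rational function, $\det M$ is the product of the pivots and the determinant of the remaining matrix.

A *leaf* at $s$ is a state joined only to $s$, by a flow $p$ in each direction. Suppose $y_s=1$ and the leaf has inverse emphasis $y$. Its pivot is $p-xy^2$. Its elimination changes only the $(s,s)$ entry, to which it adds

$$
-\frac{p(\gamma p-\beta xy)(\gamma-\beta xy/w_s)}{p-xy^2}
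=-\gamma^2p+\frac{\beta^2p}{w_s}x+a\eta^2E_\eta(x). \tag{5}
$$

The identity follows by clearing the denominator, with

$$
\eta=\frac p{y^2},\qquad a=\gamma^2(y-\lambda)\Big(y-\frac{\lambda p}{w_s}\Big),\qquad E_\eta(x)=\frac1{x-\eta}+\frac1\eta .
$$

We call $\eta$ the *rate* of the leaf. Each leaf supplies a pole whose residue changes sign at emphasis $1/\lambda$.

## Theoretical Analysis

The results of this section use two assumptions.

**Assumption 1.** *The chain is finite, irreducible and aperiodic.*

**Assumption 2.** *The representation is tabular, $\lambda\in(0,1)$, and $f$ is a fixed function with values in $(0,1]$.*

The discerning $\lambda$-return gives the $k$-step return the weight

$$
\lambda^{k-1}\,\frac{f(S_{t+k-1})-\lambda f(S_{t+k})}{f(S_t)}.
$$

We first show that acceleration requires a negative weight, emphasis on the TD error, and visitation imbalance.

**Proposition 1.**

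1. *If $\lambda f(t)\le f(s)$ whenever $P_{st}>0$, then $\tau(P,f)\ge T$. This applies to every $f$ of spread at most $1/\lambda$.*
2. *If $f$ multiplies only the trace and not the TD error, the relaxation time is at least $T$.*
3. *If $d$ is uniform, then $\tau(P,f)\ge nT=\tau(P,\mathbf 1)$ for every $f$.*

The proof is in the Appendix. Next comes a limit that no emphasis can overcome.

**Theorem 1.** *For every chain on $n$ states and every emphasis function,*

$$
\tau(P,f)\ \ge\ n\,(T/n)^{1/n}\ \ge\ \ln T .
$$

*This remains true if $f\le1$ is weakened to $\mathbb E_d[f^2]\le1$.*

*Proof.* Choose a state $o$ with $d_o\ge1/n$. Its return time $N_o$ has mean $1/d_o\le n$. For $0\le z<1$, Cramer's rule and the renewal identity $[(I-zP)^{-1}]_{oo}=1/(1-\mathbb Ez^{N_o})$ give

$$
\det(I-zP)=\det(I-zP_{-o})\,\big(1-\mathbb Ez^{N_o}\big). \tag{6}
$$

The first factor equals $\exp\big(-\sum_{k\ge1}z^k\operatorname{tr}(P_{-o}^k)/k\big)$, which is positive and nonincreasing in $z$. Hence

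$$
0<\frac{\det(I-\gamma P)}{\det(I-\beta P)}\le\frac{1-\mathbb E\gamma^{N_o}}{1-\mathbb E\beta^{N_o}}\le\frac{(1-\gamma)\,\mathbb EN_o}{1-\beta}\le\frac nT .
$$

The AM–GM inequality gives $\prod_sd_sf(s)^2\le n^{-n}$. Therefore

$$
\operatorname{gap}(K)\le(\det K)^{1/n}\le n^{-1}(n/T)^{1/n}.
$$

Finally, $nT^{1/n}\ge e\ln T$ and $n^{1/n}<e$. ∎

Our main result attains the logarithmic order, starting from an arbitrary chain.

**Definition 1.** *An extension of a chain $P^0$ at a state $o$ retains the flows $d^0_sP^0_{st}$ and attaches at $o$ a finite tree of new states. Each tree edge carries the same flow in both directions.*

Only the row of $o$ changes among the original states, and every excursion into the tree returns to $o$. An extension preserves Assumption 1, and it preserves reversibility.

**Theorem 2.** *Fix a chain $P^0$, a state $o$, and numbers $\lambda\in(0,1)$, $\kappa>1/\lambda$ and $\nu>0$. There are $c<\infty$ and $\gamma_0<1$, depending only on these data, with the following property. For each $\gamma\in(\gamma_0,1)$ there are an extension $P$ of $P^0$ at $o$ and an emphasis $f$ with values in $[1/\kappa,1]$ such that:*

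1. *There are at most $c\ln H$ new states, of total stationary mass at most $\nu$.*
2. *Every eigenvalue of $K$ either is real and at least $1/(c\ln H)$, or has real part at least $1/c$. In particular, $\tau(P,f)\le c\ln H$.*

**Corollary 1.** *Let $\tau^\star(\kappa)$ be the infimum of $\tau(P,f)$ over all chains and all emphasis functions of spread at most $\kappa$. For fixed $\lambda$ and $\kappa$,*

$$
\tau^\star(\kappa)=
\begin{cases}
\dfrac{1-\gamma\lambda}{1-\gamma}, & 1\le\kappa\le1/\lambda,\\[2ex]
\Theta\Big(\log\dfrac1{1-\gamma}\Big)\ \text{ as }\gamma\to1, & \kappa>1/\lambda .
\end{cases}
$$

*Proof.* In the first case, Proposition 1 gives the lower bound, and the one-state chain with $f=1$ attains it. The second case combines Theorems 1 and 2. ∎

**Remark 1.** The growing number of states is unavoidable. Theorem 1 gives $\tau\ge\frac12nT^{1/n}$, so $\tau=O(\log H)$ forces $n=\Theta(\log H)$.

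For a fixed number of states, the exponent in Theorem 1 is also sharp when $\lambda$ is large enough.

**Theorem 3.** *Let $\lambda\in(2\sqrt2-2,1)$ and $n\ge2$. There is a reversible chain $P$ on $n$ states, independent of $\gamma$, such that*

$$
\inf_f\tau(P,f)=\Theta(H^{1/n})\qquad\text{as }\gamma\to1 .
$$

*Emphasis functions of spread at most $2/\lambda$ attain this order.*

## Constructions

We build the chains with $y\le1$, that is $f\ge1$, and normalize $f$ at the end.

### A Fixed Number of States

*Proof of Theorem 3.* The lower bound is Theorem 1. For the upper bound, take a center $o$ with $w_o=y_o=1$. Attach $n-1$ leaves with flows $p_j=\varepsilon^j$, and give $o$ a self-loop of flow $1-p$, where $p=\sum_jp_j$. Let the leaves have inverse emphases $y_j\in[\lambda/2,1]$. For small $\varepsilon$, their rates $\eta_j=\varepsilon^j/y_j^2$ are distinct.

By (5), eliminating the leaves gives the scalar

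$$
G(x)=G_0-Bx+\sum_ja_j\eta_j^2E_{\eta_j}(x),
$$

where $G_0=(1-\gamma)(1+\gamma p)$ and $B=(1-\beta)(1+\beta p)$. We want $G$ to equal

$$
G^\star(x)=-\frac{B(x-g)^n}{\prod_j(x-\eta_j)},\qquad g=\Big(\frac{G_0\prod_j\eta_j}{B}\Big)^{1/n}.
$$

The two functions have the same value at zero and the same slope at infinity. They therefore coincide if their residues do, that is, if for all $j$

$$
a_j=a_j^\star:=-\frac{B(\eta_j-g)^n}{\eta_j^2\prod_{i\ne j}(\eta_j-\eta_i)} .
$$

Set $\gamma=1$, so that $g=0$, and let $\varepsilon\to0$. Uniformly on the cube $[\lambda/2,1]^{n-1}$,

$$
a_j\to y_j(y_j-\lambda),\qquad a_1^\star\to-(1-\lambda),\qquad a_j^\star\to0\quad(j\ge2).
$$

The hypothesis on $\lambda$ says that $\lambda^2/4>1-\lambda$. For a small fixed $\varepsilon$, the function $a_j-a_j^\star$ is thus negative on the face $y_j=\lambda/2$ and positive on the face $y_j=1$. These signs persist for $\gamma$ near one.

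The Poincaré–Miranda theorem (Miranda 1940) states that continuous functions with these signs on opposite faces of a cube have a common zero. At that zero, $\det M(x)$ is a nonzero multiple of $(x-g)^n$. The only eigenvalue of $K$ is then $g/(1+p)=\Theta(H^{-1/n})$. Multiplying $f$ by $\lambda/2$ completes the proof. ∎

### A Logarithmic Number of States

The preceding rates decrease geometrically, which is too costly when $n$ grows. For Theorem 2 we need about $\log H$ poles, none smaller than order $1/\log H$, with bounded total flow. We will place them off the real axis.

Fix $\lambda$ and $\kappa>1/\lambda$. The next two lemmas realize prescribed poles using states with $y\in[1/\kappa,1]$. In both, the final weight of the attachment state is prescribed in advance.

**Lemma 2.** *There is $a_0=a_0(\lambda,\kappa)>0$ such that the following holds for $\gamma^2\ge\frac12$. Let $y_s=1$, and reserve a part $b\in(0,w_s]$ of the weight of $s$ for leaves. Suppose $\eta_i>0$ and $\rho_i\in\mathbb R$ satisfy*

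$$
\sum_i\Big(\eta_i+\frac{|\rho_i|}{a_0\eta_i}\Big)\le\frac b2 .
$$

*Then at most $1+\sum_i\big(1+|\rho_i|/(a_0\eta_i^2)\big)$ leaves, of total flow exactly $b$, can be attached at $s$ so that their elimination adds*

$$
-\gamma^2b+\frac{\beta^2b}{w_s}x+\sum_i\rho_iE_{\eta_i}(x)
$$

*to the $(s,s)$ entry. Each leaf has rate equal to some $\eta_i$ or at least $b/2$.*

**Lemma 3.** *For each $c_0\ge1$ there is $L=L(\lambda,\kappa,c_0)\ge5$ such that the following holds when $(1-\gamma^2)L\le1$. Let $y_o=1$, $q>0$ and $w_o\ge(1+L)q$. Let $\omega,\rho\in\mathbb C$ satisfy*

$$
\operatorname{Im}\omega\ge q/2,\qquad|\omega|\le3q,\qquad q^2/c_0\le|\rho|\le c_0q^2 .
$$

*Then a tree of depth two with at most $L$ new states can be attached at $o$ such that:*

1. *It contributes $(1+L)q$ to $w_o$, and its new states have total weight $(1+3L)q$.*
2. *This contribution to $w_o$ and the elimination of the tree together add*
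$$
\ell_0q+\frac{\ell_1q}{w_o}x+\rho E_\omega(x)+\bar\rho E_{\bar\omega}(x)
$$
*to the $(o,o)$ entry. The numbers $\ell_0\in[0,(2L+1)(1-\gamma^2)]$ and $\ell_1\in[0,L+1]$ depend only on $\gamma$, $\lambda$ and $L$.*
3. *The product of its pivots has simple zeros at $\omega$ and $\bar\omega$. Any other zero or pole of that product is real and at least $q/L$.*

The proof of Theorem 2 attaches $m-1$ such trees, with $m=\Theta(\log H)$. Up to a shift, their poles are those of

$$
\frac{z^{2m-1}}{(z^2+h^2)^m-z^{2m}},\qquad h=\Theta(1/m).
$$

These poles have total modulus $O(mh)$, so the total flow is bounded. The zero of order $2m-1$ lets that many eigenvalues share the factor $1-\gamma$. The details, and the proofs of both lemmas, are in the Appendix.

## Extendibility to Finite Time and Online Updates

### Number of Expected Updates

A gap is an asymptotic quantity. In our construction it also yields a polylogarithmic iteration bound.

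**Corollary 2.** *On the instances of Theorem 2, there is a constant learning rate $\alpha\le1$, independent of $\gamma$, for which (3) reduces every initial error by a factor $\epsilon\in(0,1)$ in the maximum norm within*

$$
O\big(\log^2H\,\log\log H+\log H\,\log(1/\epsilon)\big)
$$

*updates. On the same chains, the expected TD($\lambda$) update with any constant $\alpha\le1$ needs at least $T/2$ updates to halve every initial error.*

*Proof.* We have $\|K\|_\infty\le k_0:=2/(1-\lambda)$. Take $\alpha=\min\{1/k_0,\,1/(ck_0^2)\}$ and $Z=I-\alpha K$. By Theorem 2, the spectral radius of $Z$ is at most $1-2s$, with $s=\Omega(1/\log H)$. On the circle $|z|=1-s$,

$$
\|(zI-Z)^{-1}\|_2\le\frac{\|zI-Z\|_2^{\,n-1}}{|\det(zI-Z)|}\le\frac{(3\sqrt n)^{n-1}}{s^n}.
$$

Cauchy's formula gives $\|Z^t\|_\infty\le(3\sqrt n/s)^ne^{-st}$. Since $n=O(\log H)$, the first claim follows.

For TD($\lambda$), $K$ is a Z-matrix with a real eigenvalue at most $1/T$, by the proof of Proposition 1. Hence $\|(I-\alpha K)^t\|_\infty\ge(1-1/T)^t\ge1-t/T$. ∎

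### Connection to the Online Algorithm

The online algorithm forgets its initialization at any rate below the gap.

**Proposition 2.** *Let Assumptions 1 and 2 hold and $\tau(P,f)<\infty$. Let $\alpha_t$ be positive, deterministic and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Then (2) converges to $v_\pi$ almost surely. For every $\sigma\in(0,1/\tau)$, two runs on the same trajectory satisfy, almost surely,*

$$
\|\theta_t-\theta_t'\|=o\Big(\exp\Big(-\sigma\sum_{k<t}\alpha_k\Big)\Big).
$$

*Proof.* We use the following result (Bertsekas and Tsitsiklis 1996, Proposition 4.8; Tsitsiklis and Van Roy 1997, Theorem 2). Let $X_t$ be a Markov process with a steady state, and let $A(X)$ and $b(X)$ be bounded. Suppose the expectations of $A(X_t)$ and $b(X_t)$ given $X_0$ converge to their steady-state means $A$ and $b$ geometrically and uniformly. If $A$ is negative definite, then for such learning rates

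$$
u_{t+1}=u_t+\alpha_t\big(A(X_t)u_t+b(X_t)\big)
$$

converges almost surely to $-A^{-1}b$. After a Lyapunov change of basis, it suffices that $\operatorname{gap}(-A)>0$.

Let $X_t$ consist of the current transition and the trace. The hypotheses hold because the chain mixes geometrically and the trace is bounded and forgets at rate $\beta$. Here $A=-K$ and $b=Kv_\pi$, which proves convergence.

For the rate, start at a time $t_0$ with $\sigma\alpha_{t_0}<\frac12$, and set

$$
u_t=\frac{\theta_t-\theta'_t}{\prod_{t_0\le k<t}(1-\sigma\alpha_k)}.
$$

Then $u_{t+1}=u_t+\frac{\alpha_t}{1-\sigma\alpha_t}(A(X_t)+\sigma I)u_t$. The same result gives $u_t\to0$, and $1-\sigma\alpha_k\le e^{-\sigma\alpha_k}$. ∎

## Discussions on the Cost of Acceleration

Acceleration forces some errors to grow before they shrink.

**Proposition 3.** *Under Assumptions 1 and 2, if $\alpha>0$ and $\|(I-\alpha K)^t\|_\infty\le\frac12$, then*

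$$
\max_{k<t}\|(I-\alpha K)^k\|_\infty\ge\frac T{2\alpha t}.
$$

*Proof.* We have $K\mathbf 1=(1-\gamma)FD(I-\beta P)^{-1}f$, so $\|K\mathbf 1\|_\infty\le1/T$. Take norms in

$$
\mathbf 1-(I-\alpha K)^t\mathbf 1=\alpha\sum_{k<t}(I-\alpha K)^kK\mathbf 1 .
$$

The left side has norm at least $\frac12$. ∎

Thus Corollary 2 comes with a transient amplification of at least $H/\operatorname{polylog}H$. This is an instance of the peaking phenomenon in control (Sussmann and Kokotović 1991).

The constructions mark the limit of DTD and are not a practical rule for choosing $f$. They use the model and the value of $\gamma$, and the constant in Theorem 2 comes from a compactness argument. Our rates concern the initial error, and we claim no reduction in sampling noise or sample complexity. Emphasis that adapts during training is outside the scope of the lower bounds.

## Related Work

The algorithm and the matrix in (3) are due to Ma (2023). We use neither the independence assumption nor the contraction condition of that paper. Earlier methods weight states through the trace (Sutton, Mahmood, and White 2016; Anand and Precup 2021; Chelu et al. 2022). Part 2 of Proposition 1 covers the selective TD of Chelu et al. with constant $\lambda$. Daley, Machado, and White (2024) show that violating the recency heuristic can make tabular TD diverge. Our results show that state-dependent violations can also accelerate it exponentially.

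Gaining speed by making eigenvalues coalesce is the idea behind the heavy-ball method (Polyak 1964). Goyal and Grand-Clément (2023) obtain a $\sqrt H$ time scale for policy evaluation on reversible chains, and Bedaywi, Rakhsha, and Farahmand (2024) add PID control to TD. The closest result to Theorem 3 is that of Akian et al. (2022). They obtain the time scale $H^{1/k}$ by extrapolating from $k$ iterates, under a condition on the spectrum. Other methods remove the slow mode by a low-rank correction (Devraj and Meyn 2022; Lee et al. 2024; Sakha, Kamalapurkar, and Meyn 2026).

These methods add memory or correction terms to the update, so our lower bounds do not apply to them. We leave (2) unchanged, with one positive number per state as its only design parameter. We know of no earlier acceleration theorem or matching lower bound in this setting. The idea of realizing partial fractions by attached components comes from network synthesis (Foster 1924).

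## Conclusions

We determined the optimal order of the relaxation time of tabular DTD, for fixed $\lambda\in(0,1)$ and a fixed emphasis bounded by one. Over all chains, the optimum is exactly $(1-\gamma\lambda)/(1-\gamma)$ up to spread $1/\lambda$, and it is logarithmic in the horizon beyond that spread. The logarithmic order is attained after a small extension of any finite ergodic chain. It requires emphasis on the TD error, visitation imbalance, and a large transient.

## Appendix

### Proof of Proposition 1

**Part 1.** We have

$$
(I-\beta P)^{-1}F(I-\gamma P)=F-\gamma(I-\beta P)^{-1}(FP-\lambda PF).
$$

The hypothesis makes $FP-\lambda PF$ nonnegative, so $K$ is a Z-matrix. Also $K\mathbf 1=(1-\gamma)FD(I-\beta P)^{-1}f\le\mathbf 1/T$. Now apply (1).

**Part 2.** The matrix of the expected update is $FD\big[I-(\gamma-\beta)(I-\beta P)^{-1}P\big]$. It is a Z-matrix with row sums $f(s)d_s/T\le1/T$, so (1) applies again.

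**Part 3.** For $f=\mathbf 1$, these row sums all equal $1/(nT)$, so $\tau(P,\mathbf 1)=nT$.

For general $f$, take $C=P$, $w=\mathbf 1$ and $W=n$ in (4). Put $x_0=\min\{1/T,\min_sf(s)^2\}$. For $0\le x\le x_0$ we have $xy_sy_t\le1$, so $M(x)$ is a Z-matrix. At $x=0$ its gap is $1-\gamma>0$. We claim that $\operatorname{gap}M(x_0)\le0$.

If $x_0=f(s)^2$ for some $s$, then $M_{ss}(x_0)\le0$, which proves the claim. Otherwise $x_0=1/T$, and $u_s:=y_s/\sqrt T$ lies in $[1/\sqrt T,1)$. Put $v_s=(1-u_s^2)^{-1/2}$. Since $u_su_t\ge1/T$,

$$
\gamma-\beta u_su_t\ \ge\ 1-u_su_t\ \ge\ \frac1{v_sv_t}.
$$

It follows that

$$
(M(x_0)v)_s=\frac1{v_s}-\sum_tP_{st}(\gamma-\beta u_su_t)v_t\le0,
$$

and (1) proves the claim.

By continuity, $M(x)$ has gap zero, and is therefore singular, for some $x\in(0,x_0]$. By Lemma 1, $K$ has the eigenvalue $x/n\le1/(nT)$. ∎

### Proof of Lemma 2

Put $\Delta=\min\{\lambda-1/\kappa,\,1-\lambda,\,\lambda/2\}$ and $a_0=\lambda\Delta/8$. Fix a rate $\eta\le w_s/2$. Let $y$ vary over $[\lambda-\Delta,\lambda+\Delta]\subset[1/\kappa,1]$, with flow $p=\eta y^2\le\eta$. Then

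$$
a=\gamma^2(y-\lambda)\,y\,(1-\lambda\eta y/w_s)
$$

takes every value in $[-a_0,a_0]$.

For each $i$, use $k_i=\max\{1,\lceil|\rho_i|/(a_0\eta_i^2)\rceil\}$ leaves of rate $\eta_i$, each with $a=\rho_i/(k_i\eta_i^2)$. Their total flow is at most $\sum_ik_i\eta_i\le b/2$. Give the remaining flow to one leaf with $y=\lambda$. That leaf has $a=0$ and rate at least $b/2$. Summing (5) proves the lemma. ∎

### Proof of Lemma 3

We need an interpolation statement.

**Lemma 4.** *Let $\mathcal K$ be a compact set of triples $(\omega,u,v)$ with $\operatorname{Im}\omega>0$, $u\in\mathbb C\setminus\{0\}$ and $v>0$. There is $c_1=c_1(\mathcal K)$ such that every triple in $\mathcal K$ admits a function*

$$
U(x)=\frac{\prod_{i=1}^k(1-x/\eta_i)}{\prod_{i=1}^{k-1}(1-x/\xi_i)}
\qquad\text{with}\qquad
U(\omega)=u,\quad\frac{\prod_i\eta_i}{\prod_i\xi_i}=v .
$$

*Here $k\le c_1$, and the $2k-1$ numbers $\eta_i,\xi_i$ lie in $[1,4]$ at mutual distances at least $1/c_1$.*

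*Proof.* Fix a triple. For $t>0$, define

$$
\chi(t)=\big(\log(1-\omega/t),\ \ln t\big)\in\mathbb C\times\mathbb R\cong\mathbb R^3 .
$$

It suffices to solve $\sum_i\chi(\eta_i)-\sum_i\chi(\xi_i)=(\log u,\ln v)$ for some branch of $\log u$.

The functions $1/t$, $1/(t-\omega)$ and $1/(t-\bar\omega)$ are linearly independent. Hence the vectors $\chi'(t)$ span $\mathbb R^3$ on every interval. Every interval thus contains three distinct points at which $(t_1,t_2,t_3)\mapsto\sum_i\chi(t_i)$ is a local diffeomorphism. Consequently, the additive group generated by the differences $\chi(t)-\chi(t')$, with $t,t'\in(3,4)$, has nonempty interior. It is therefore all of $\mathbb R^3$.

Choose three such points $t_1,t_2,t_3$ in $(1,2)$, and express

$$
(\log u,\ln v)-\chi(t_1)-\chi(t_2)-\chi(t_3)+2\chi(7/2)
$$

as a finite sum of those differences. This gives a solution with one more $\eta$ than $\xi$. Perturb its points in $(3,4)$ to make them distinct, and restore equality by moving $t_1,t_2,t_3$ slightly.

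By the implicit function theorem, moving these three points also solves the problem for all nearby $(\omega,u,v)$, with the same $k$ and uniform separation. Finitely many such neighborhoods cover $\mathcal K$. ∎

We now prove Lemma 3. Scaling all flows and $x$ by a common factor scales $M$ by that factor and residues by its square. We may therefore assume $q=1$.

Join a new state $s$, with $y_s=1$, to $o$ by a flow of $1$. Reserve a flow $L$ for leaves at $s$, and another $L$ for leaves at $o$. Then $w_s=1+L$, and part 1 holds. The constant $L$ will be chosen below. Put

$$
G_0=1+(1-\gamma^2)L\in[1,2],\qquad B=1-\frac{\beta^2L}{1+L}\in[1-\lambda^2,1].
$$

Apply Lemma 4 with

$$
u=\frac{\rho\,G_0\,(1-\omega/\bar\omega)}{\omega\,(\gamma-\beta\omega/w_s)(\gamma-\beta\omega/w_o)},\qquad v=\frac{B|\omega|^2}{G_0}.
$$

Since $w_s,w_o\ge6$ and $|\omega|\le3$, both factors $\gamma-\beta\omega/w$ have modulus in $[\gamma/2,3/2]$. The triples $(\omega,u,v)$ thus lie in a compact set determined by $\lambda$ and $c_0$. In particular, $c_1$ does not depend on $L$.

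**The pivot of $s$.** Define

$$
G_s(x)=\frac{G_0\,(1-x/\omega)(1-x/\bar\omega)}{U(x)} .
$$

The choice of $v$ gives $G_s(x)\sim-Bx$ at infinity. Therefore

$$
G_s(x)=G_0-Bx+\sum_i\rho_iE_{\eta_i}(x).
$$

The residues $\rho_i$ are real. By the separation in Lemma 4, they are bounded independently of $L$. For large $L$, Lemma 2 thus applies at $s$ with $b=L$. Its leaves turn the diagonal entry $1+L-x$ into exactly $G_s(x)$.

**The effect at $o$.** Eliminating $s$ now adds to the $(o,o)$ entry

$$
-\frac{(\gamma-\beta x/w_s)(\gamma-\beta x/w_o)}{G_s(x)}
=-\frac{\gamma^2}{G_0}+\frac{\beta^2x}{w_sw_oB}+\rho E_\omega(x)+\bar\rho E_{\bar\omega}(x)+\sum_i\sigma_iE_{\xi_i}(x).
$$

The residue at $\omega$ is $\rho$ by the choice of $u$. The $\sigma_i$ are again real and bounded independently of $L$. For large $L$, Lemma 2 applies at $o$ with $b=L$, poles $\xi_i$ and residues $-\sigma_i$. These leaves cancel the last sum.

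Including the weight $1+L$ contributed to $w_o$, we obtain part 2 with

$$
\ell_0=(1-\gamma^2)L+1-\frac{\gamma^2}{G_0},\qquad
\ell_1=\beta^2\Big(L+\frac1{1+(1-\beta^2)L}\Big).
$$

The number of leaves is bounded independently of $L$, so a large $L$ also bounds the number of new states. The pivots are $G_s$ and the linear pivots of the leaves. Apart from the simple zeros at $\omega$ and $\bar\omega$, all their zeros and poles are real and at least $1$. This proves part 3. ∎

### Proof of Theorem 2

Implied constants depend only on $P^0$, $o$, $\lambda$ and $\kappa$. We first fix a sufficiently small $\varepsilon>0$, and then take $\gamma$ sufficiently close to one.

**Step 1: the original chain.** Give its $n_0$ states the flows $C^0=D^0P^0$ and $y=1$. Let $M^0(x)$ and $K^0$ be its matrices at $\gamma=1$. Then

$$
K^0=D^0\big[I-(1-\lambda)(I-\lambda P^0)^{-1}P^0\big],
$$

so $-K^0$ generates an irreducible continuous-time chain. Thus zero is a simple eigenvalue of $K^0$, and all other eigenvalues have positive real part.

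The matrix $M^0_{-o}(0)$ is invertible, so the Schur complement $G^0=\det M^0/\det M^0_{-o}$ is analytic near zero. The vector $\mathbf 1$ is both a left and a right null vector of $M^0(0)$. Hence

$$
G^0(0)=0,\qquad (G^0)'(0)=\mathbf 1^\top(M^0)'(0)\,\mathbf 1=-B_0,\qquad B_0:=(1-\lambda)n_0 .
$$

Fix $r>0$ such that:

- on $|x|\le4r$, the matrix $M^0_{-o}(x)$ is invertible and $|G^0(x)/x+B_0|\le B_0/4$;
- every nonzero eigenvalue of $K^0$ has real part greater than $2r$.

Choose $c_0$ with $[B_0/4,\,3B_0/4]\subset[1/c_0,c_0]$, and take $L$ from Lemma 3.

**Step 2: the poles.** Put $m=\lceil\log_3H\rceil$ and $h=\varepsilon/m$. Define

$$
V(z)=\frac{z^2}{mh^2}\Big[\Big(1+\frac{h^2}{z^2}\Big)^m-1\Big]
=\sum_{k=0}^{m-1}\frac1m\binom m{k+1}\frac{h^{2k}}{z^{2k}} .
$$

The $k$-th term has modulus at most $(mh^2/|z|^2)^k$. Since $mh^2=\varepsilon^2/m$,

$$
V(z)=1+O(1/m)\qquad\text{for }|z|\ge r/4. \tag{7}
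$$

The zeros of $V$ are the $2m-2$ distinct solutions of

$$
z^2=\frac{h^2}{\zeta_j-1},\qquad\zeta_j=e^{2\pi ij/m},\quad1\le j<m .
$$

They satisfy $\operatorname{Re}z^2=-h^2/2$, so $|\operatorname{Im}z|\ge|z|/\sqrt2$. Let $z_j$ be the solution in the upper half-plane, and put $q_j=|z_j|$. The other zeros are the conjugates $\bar z_j$. From $|\zeta_j-1|=2\sin(\pi j/m)$ we obtain

$$
\frac h{\sqrt2}\le q_j\le\frac h2\sqrt{\frac m{\min\{j,m-j\}}},\qquad Q:=\sum_jq_j\le2\varepsilon . \tag{8}
$$

For a number $g\in[h/2,h]$, to be chosen later, put $\omega_j=g+z_j$. Then $\operatorname{Im}\omega_j\ge q_j/2$ and $|\omega_j|\le3q_j<r$.

We will attach at $o$ one tree from Lemma 3 for each $j$, with data $(q_j,\omega_j,\rho_j)$. The final weight $w_o=d^0_o+(1+L)Q$ is already determined. Eliminating all the trees leaves the matrix

$$
\widetilde M(x)+J(x)\,\mathbf 1_o\mathbf 1_o^\top,\qquad
J=\sum_j\big(\rho_jE_{\omega_j}+\bar\rho_jE_{\bar\omega_j}\big). \tag{9}
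$$

By Lemma 3, $\widetilde M$ is affine in $x$, has real coefficients, and depends on neither $g$ nor the $\rho_j$. It satisfies

$$
\|\widetilde M(x)-M^0(x)\|=O\big((\varepsilon+1-\gamma)(1+|x|)\big) \tag{10}
$$

and $\widetilde M(0)=D^0(I-\gamma P^0)+\ell_0Q\,\mathbf 1_o\mathbf 1_o^\top$.

By (10), $\widetilde M_{-o}$ is invertible on $|x|\le4r$, so $G=\det\widetilde M/\det\widetilde M_{-o}$ is analytic there. Applying (6) to $P^0$ gives

$$
G(0)=d^0_o\big(1-\mathbb E\gamma^{N_o}\big)+\ell_0Q=\Theta(1-\gamma)=\Theta(3^{-m}). \tag{11}
$$

**Step 3: the residues.** Write $z=x-g$ and

$$
\Gamma(z)=\frac{G(g+z)-G(g)}z .
$$

As $\varepsilon\to0$ and $\gamma\to1$, this function tends to $G^0(z)/z$ uniformly on $|z|=3r$, and hence inside that circle. We may therefore assume $|\Gamma+B_0|\le B_0/3$ on $|z|\le3r$, for all $g\in[h/2,h]$.

Split the Laurent series of $\Gamma V$ at zero as

$$
\Gamma V=\Psi+\Psi_- .
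$$

Here $\Psi$ is analytic, and $\Psi_-$ is a polynomial in $1/z$ of degree at most $2m-2$ with no constant term. Both have real coefficients and depend continuously on $g$.

The regular and principal parts of $\Gamma(V-1)$ are $\Psi-\Gamma$ and $\Psi_-$. By (7) and Cauchy's formula on the circles $|z|=3r$ and $|z|=r/4$, for large $m$,

$$
|\Psi(z)+B_0|\le B_0/2\quad(|z|\le2r),\qquad z\Psi_-(z)=O(1/m)\quad(|z|\ge r/2). \tag{12}
$$

Our target for $G+J$ is

$$
G^\star(x)=\frac{z\Psi(z)}{V(z)} .
$$

By (12), its only zero in $|x|\le r$ is $x=g$. Since $V'(z_j)=-2/(\zeta_jz_j)$, its residue at $\omega_j$ is

$$
\rho_j:=-\tfrac12\,\zeta_j\,z_j^2\,\Psi(z_j).
$$

Thus $|\rho_j|/q_j^2\in[B_0/4,\,3B_0/4]$, so Lemma 3 applies with these residues.

The definition of $\Psi$ gives

$$
G^\star(x)-G(x)=-G(g)-\frac{z\Psi_-(z)}{V(z)} . \tag{13}
$$

The right side is rational and bounded at infinity. It is regular at $z=0$, because $V$ has a pole of order exactly $2m-2$ there. Its only poles are simple ones at $\omega_j$ and $\bar\omega_j$, with residues $\rho_j$ and $\bar\rho_j$. As $J(0)=0$, the right side of (13) equals

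$$
J(x)+G^\star(0)-G(0).
$$

**Step 4: the choice of $g$.** We have

$$
G^\star(0)=\frac{|\Psi(-g)|\,mh^2}{g\big[(1+h^2/g^2)^m-1\big]} .
$$

At $g=h$ this is at least $B_0\varepsilon\,2^{-m-1}$. At $g=h/2$ it is at most $3B_0\varepsilon/(5^m-1)$. For large $m$, the value (11) lies between these bounds. By continuity, some $g\in[h/2,h]$ gives $G^\star(0)=G(0)$.

Fix this $g$ and attach the trees. Then $G+J=G^\star$, and $J$ equals the right side of (13) everywhere. Also $G(g)=G(0)+O(g)=O(1/m)$. Together with (7) and (12), this gives

$$
J(x)=O(1/m)\qquad\text{for }|x|\ge r . \tag{14}
$$

**Step 5: the spectrum.** Suppose $\operatorname{Re}x\le r$ and $x$ does not lie on the real half-line $[h/(2L),\infty)$. We show that $\det M(x)\ne0$.

By Lemma 3 and (8), the product of all pivots is finite and nonzero at such an $x$, except for simple zeros at the distinct points $\omega_j$ and $\bar\omega_j$.

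First let $|x|\le r$. The determinant of (9) is $\det\widetilde M_{-o}(x)\,G^\star(x)$. The first factor is nonzero. The second vanishes only at $g$, which lies on the excluded half-line. At each $\omega_j$ and $\bar\omega_j$, the simple pole of $G^\star$ cancels the simple zero of the pivots and leaves a nonzero value. Hence $\det M(x)\ne0$.

Now let $|x|>r$. Then $x$ is at distance at least $r$ from the spectrum of $K^0$, so Lemma 1 gives

$$
\|M^0(x)^{-1}\|=O\big(1/(1+|x|)\big).
$$

By (10) and (14), the matrix (9) is invertible for small $\varepsilon$ and large $m$. Again $\det M(x)\ne0$.

Every zero of $\det M$ is therefore either real and at least $\varepsilon/(2Lm)$, or has real part greater than $r$.

**Step 6: normalization.** There are at most $Lm$ new states. Their total weight is $(1+3L)Q$, and $W=1+(2+4L)Q$. By (8), a small $\varepsilon$ ensures that $W\le2$ and that the new states have stationary mass at most $\nu$.

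The emphasis takes values in $[1,\kappa]$, and we divide it by $\kappa$. By Lemma 1, every eigenvalue of the resulting $K$ is either real and at least $\varepsilon/(4\kappa^2Lm)$, or has real part at least $r/(2\kappa^2)$. Since $m=\lceil\log_3H\rceil$, the theorem follows. ∎
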